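# Super-Polynomial Memory in Multilevel Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covariance across levels of the particle estimates in a multilevel sequential Monte Carlo sampler with multinomial resampling and a constant number $N$ of particles. Suppose that the kernels are strongly mixing with constant $\rho$, and that each weight function varies by a factor of at most $1+\delta\le2$. The exact flow then forgets its past in $O(1/\rho)$ levels. Whenever $\Lambda=\delta/\rho$ exceeds an absolute constant, we construct a sampler and an $N\le1/\rho$ for which two estimates bounded by one have covariance at least $1/2$ at a lag of at least $\rho^{-1}\exp\{c_0\log^2\Lambda/\log\log\Lambda\}$. The variance of its multilevel estimator exceeds the usual multilevel formula by at least the same factor. Conversely, such a covariance is impossible at lags above $\rho^{-1}\exp\{200\Lambda(1+\Lambda)^2\}$. For $\delta=\rho^\sigma$, the longest possible lag is therefore $O(1/\rho)$ if $\sigma\ge1$, and super-polynomial in $1/\rho$ if $0\le\sigma<1$. In the example, resampling runs an error-correcting Boolean circuit.

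## 1. Introduction

Let $\eta_l(du)=\gamma_l(u)du/Z_l$, $l\ge0$, be probability measures on a space $E$, with $\gamma_l$ computable and $Z_l$ unknown. A sequential Monte Carlo (SMC) sampler [4] approximates them in turn by empirical measures $\eta_l^N$. Beskos, Jasra, Law, Tempone and Zhou [1] insert these approximations into the telescoping sum of multilevel Monte Carlo [5], which gives the multilevel SMC (MLSMC) estimator.

The terms of this sum are dependent, and the main technical step in [1] is a bound on their auto-covariance. For bounded weights, strongly mixing kernels, constant $N$ and functions $\varphi,\psi$ bounded by one, the proposition in the appendix of [1] gives

$$
\big|\mathbb E[(\eta_q^N-\eta_q)(\varphi)\,(\eta_n^N-\eta_n)(\psi)]\big|\le C\Big(\frac{\kappa^{n-q}}N+\frac1{N^{3/2}}\Big),\qquad q<n. \tag{1}
$$

The rate $\kappa<1$ comes from the exact flow. If $\rho$ is the mixing constant of the kernels, that flow forgets its past in $O(1/\rho)$ levels, whatever the weights. The second term in (1) does not decay with the lag. Some such term is to be expected, because the estimates are biased. One might hope that it disappears once they are centred at their own means, so that the particles decorrelate on the time scale of the flow, or at least on a scale polynomial in $1/\rho$.

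This article shows that the hope is false, even if every weight function is within a factor $1+\rho^{0.99}$ of a constant. The exponent $0.99$ can be replaced by any number in $[0,1)$, but not by $1$.

The closest earlier work is that of Karjalainen, Lee, Singh and Vihola [7]. They prove that a strongly mixing particle filter with bounded weights forgets its state in $O(\log N)$ steps. Their constant is exponential in a power of $1/\rho$, whereas their lower-bound example needs only order $\rho^{-1}\log N$ steps [7, Remarks 3.2 and 4.3]. We know of no earlier example that is slower. Ours shows that their constant cannot be made polynomial. For related Fleming–Viot systems, Cloez and Thai [2] and Journel and Monmarché [6] obtain rates uniform in $N$ when selection is weak relative to mixing. Our example concerns the opposite regime.

The mechanism is as follows. All particles compete for $N$ places. When one type of particle is abundant, a rare type gets too few places to survive, and later reweighting cannot restore it. The exact flow has no such effect, since it is linear up to normalisation. In the particle system the effect yields a noisy NOR gate. From these gates we build a self-correcting memory, following von Neumann [9], Taylor [11] and Pippenger [10]. One difficulty is absent from that theory: a faulty gate can output an abnormally large population, which makes the next fault larger still. A moment recursion shows that this cascade is super-polynomially rare.

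Section 2 recalls the algorithm. Section 3 states the results, proves the upper bound and draws the consequences for MLSMC. Section 4 constructs the example, and the Appendix contains three technical lemmas.

## 2. Sequential Monte Carlo Methods

### 2.1. Notations

The space $E$ is Polish. We write $\mu(f)=\int f\,d\mu$, and $\|f\|_\infty$ for the supremum norm. A kernel $M$ acts on measures by $\mu\mapsto\mu M$ and on functions by $f\mapsto Mf$. The total variation distance is $\|\mu-\mu'\|_{\rm tv}=\sup_A|\mu(A)-\mu'(A)|$. The Dobrushin coefficient of $M$ is $\sup_{u,v}\|M(u,\cdot)-M(v,\cdot)\|_{\rm tv}$.

### 2.2. Algorithm

A *sampler* consists of the targets $\eta_l$, the weights $G_l=\gamma_{l+1}/\gamma_l$, and Markov kernels $M_l$ with $\eta_lM_l=\eta_l$. Put

$$
\Psi_l(\mu)(du)=\frac{G_l(u)\mu(du)}{\mu(G_l)},\qquad \Phi_{l+1}(\mu)=\Psi_l(\mu)M_{l+1},\qquad \Phi_{q,n}=\Phi_n\circ\cdots\circ\Phi_{q+1}.
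$$

The maps $\Phi_{q,n}$ form the exact flow, and $\Phi_{q,n}(\eta_q)=\eta_n$.

At level $0$ one draws $N$ independent particles from $\eta_0$. Given the past, the $N$ particles at level $l+1$ are independent with law $\Phi_{l+1}(\eta_l^N)$, where $\eta_l^N$ is the empirical measure at level $l$. The MLSMC estimator of $\eta_L(g)$ is

$$
\widehat Y=\eta_0^N(g)+\sum_{l=0}^{L-1}\big\{\Psi_l(\eta_l^N)(g)-\eta_l^N(g)\big\}.
$$

Let $V_l=\|\frac{Z_{l-1}}{Z_l}G_{l-1}-1\|_\infty^2$. For $\|g\|_\infty=1$, under the assumptions used for (1), Theorem 3.1 of [1] reads

$$
\mathbb E\big[\{\widehat Y-\eta_L(g)\}^2\big]\le C\bigg(\frac1N+\sum_{l=1}^L\frac{V_l}N+\sum_{1\le l<q\le L}\sqrt{V_lV_q}\Big\{\frac{\kappa^{q-l}}N+\frac1{N^{3/2}}\Big\}\bigg). \tag{2}
$$

## 3. Memory of Multilevel SMC

### 3.1. Main Results

We use the assumptions of [1], with the size of the weights made explicit. Let $\rho\in(0,1)$, $\delta\in(0,1]$ and $\Lambda=\delta/\rho$.

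**(A1)** $1\le G_l(u)\le1+\delta$ for all $l\ge0$ and $u\in E$.

**(A2)** $M_l(u,\cdot)\ge\rho M_l(v,\cdot)$ for all $l\ge1$ and $u,v\in E$.

Define the *worst-case memory* $\tau(\rho,\delta)$ as the supremum of the lags $n-q$ for which

$$
\operatorname{Cov}\big(\eta_q^N(\varphi),\eta_n^N(\psi)\big)\ge\tfrac12 \tag{3}
$$

holds for some sampler satisfying (A1–2), some $N$, and some $\varphi,\psi$ bounded by one.

**Theorem 3.1.** *There are absolute constants $c_0>0$ and $\Lambda_0<\infty$ with the following property. Let $\Lambda\ge\Lambda_0$ and*

$$
\Gamma=\frac1\rho\exp\Big\{\frac{c_0\log^2\Lambda}{\log\log\Lambda}\Big\}.
$$

*There are a sampler on $[0,1]$ satisfying (A1–2), a number of particles $N\le1/\rho$ and a level $L$ such that:*

*(i) inequality (3) holds for some $\varphi,\psi$ bounded by one and some $q<n\le L$ with $n-q\ge\Gamma$;*

*(ii) for $g=\mathbf 1_{[0,1/2]}$,*

$$
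\operatorname{Var}(\widehat Y)\ge\Gamma\Big(\frac1N+\sum_{l=1}^L\frac{V_l}N\Big).
$$

**Theorem 3.2.** *For all $\rho\in(0,1)$ and $\delta\in(0,1]$,*

$$
\tau(\rho,\delta)\le\rho^{-1}\exp\{200\Lambda(1+\Lambda)^2\}.
$$

Thus $\rho\,\tau(\rho,\delta)$ stays bounded if and only if $\delta/\rho$ does. Theorem 3.1 is the main result, and is proved in Section 4.

### 3.2. Proof of Theorem 3.2

Fix $n$. Put $h_n=1$ and $h_l=G_l\,M_{l+1}h_{l+1}$ for $l<n$. The next two lemmas follow the standard semigroup method of [3].

**Lemma 3.1.** *Assume (A1–2). For $l\le n$ and probability measures $\mu,\mu'$,*

$$
\|\Phi_{l,n}(\mu)-\Phi_{l,n}(\mu')\|_{\rm tv}\le(1-\rho)^{n-l},\qquad \sup h_l\le(1+\Lambda)\inf h_l .
$$

*Proof.* The measure $\Phi_{l,n}(\mu)$ is obtained by reweighting $\mu$ with $h_l$ and then applying the kernels

$$
\widetilde M_i(u,dv)=\frac{M_i(u,dv)h_i(v)}{M_ih_i(u)},\qquad i=l+1,\dots,n .
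$$

If $M_ih_i(u)\le M_ih_i(v)$, then $\widetilde M_i(u,\cdot)\ge\rho\widetilde M_i(v,\cdot)$. So each $\widetilde M_i$ has Dobrushin coefficient at most $1-\rho$, which proves the first bound.

Let $r_l=\inf h_l/\sup h_l$. By (A2), $M_ih_i(u)\ge\rho M_ih_i(v)+(1-\rho)\inf h_i$ for all $u,v$. Hence $r_l\ge\{\rho+(1-\rho)r_{l+1}\}/(1+\delta)$. The fixed point of this recursion is $1/(1+\Lambda)$, and $r_n=1$. ∎

**Lemma 3.2.** *Assume (A1–2). If $N\rho\ge100(1+\Lambda)^2$, then (3) fails.*

*Proof.* Put $H=1+\Lambda$, $\mu_0=\eta_0$ and $\mu_l=\Phi_l(\eta_{l-1}^N)$. Let $\bar h_l=h_l/\mu_l(h_l)$ and

$$
f_l(u)=\Phi_{l,n}(\delta_u)(\psi)-\Phi_{l,n}(\mu_l)(\psi),
$$

where $\delta_u$ is the point mass at $u$. Then $H^{-1}\le\bar h_l\le H$, $|f_l|\le2(1-\rho)^{n-l}$ and $\mu_l(\bar h_lf_l)=0$. Telescoping gives

$$
(\eta_n^N-\eta_n)(\psi)=\sum_{l=0}^n\frac{\eta_l^N(\bar h_lf_l)}{\eta_l^N(\bar h_l)}
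=\sum_{l=0}^n\eta_l^N(\bar h_lf_l)+\sum_{l=0}^n\frac{\eta_l^N(\bar h_lf_l)\{1-\eta_l^N(\bar h_l)\}}{\eta_l^N(\bar h_l)} .
$$

Note that $\mu_l(\bar h_l^2)\le H$. The terms of the first sum on the right are therefore martingale differences with variances at most $4H(1-\rho)^{2(n-l)}/N$. By Cauchy–Schwarz, the terms of the second have $L_1$-norms at most $2H^2(1-\rho)^{n-l}/N$. Hence

$$
\mathbb E|(\eta_n^N-\eta_n)(\psi)|\le2\sqrt{\frac H{N\rho}}+\frac{2H^2}{N\rho}\le0.22 .
$$

The covariance in (3) is at most twice this number. ∎

**Lemma 3.3.** *Assume (A1–2). The covariance in (3) is at most $\exp\{-(n-q)\rho e^{-2\delta N}\}$.*

*Proof.* Start two particle systems from arbitrary configurations at level $q$. At each later level, draw the $N$ pairs of particles independently from a maximal coupling of the two conditional laws. Let $x_l$ be the fraction of unequal pairs.

By (A1), the two reweighted empirical measures are at distance at most $F_\delta(x_l)$, where

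$$
F_\delta(x)=\frac{(1+\delta)x}{1+\delta x}. \tag{4}
$$

So $Nx_{l+1}$ is conditionally binomial, with success probability at most $(1-\rho)F_\delta(x_l)$. Let $f(x)=1-e^{-2\delta Nx}$. Lemma A.1 and the convexity of the exponential give

$$
\mathbb E[f(x_{l+1})\mid\text{past}]\le1-\{\rho+(1-\rho)e^{-2\delta x_l}\}^N\le f((1-\rho)x_l)\le(1-\rho e^{-2\delta N})f(x_l).
$$

The last step uses the concavity of $f$ and $xf'(x)\ge e^{-2\delta N}f(x)$. Since $x\le f(x)/f(1)$, we get $\mathbb Ex_n\le\exp\{-(n-q)\rho e^{-2\delta N}\}$.

As a function of the configuration at level $q$, the conditional mean of $\eta_n^N(\psi)$ thus has oscillation at most twice this bound. Its standard deviation is at most the bound itself, and Cauchy–Schwarz completes the proof. ∎

If (3) holds, Lemma 3.2 gives $2\delta N<200\Lambda(1+\Lambda)^2$, and Lemma 3.3 gives $n-q\le\rho^{-1}e^{2\delta N}$. This proves Theorem 3.2.

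### 3.3. Consequences for the MLSMC Variance Analysis

**Corollary 3.1.** *Fix $\sigma\ge0$, take $\delta=\rho^\sigma$ and let $\rho\to0$.*

*(i) If $\sigma\ge1$, then $\tau(\rho,\delta)=O(1/\rho)$. If $\sigma<1$, then $\tau(\rho,\delta)$ grows faster than every power of $1/\rho$.*

*(ii) Let $\sigma<1$. Delete the term $N^{-3/2}$ from (1) and (2), and replace their left sides by the covariance and the variance respectively. Neither resulting bound can hold for all $N$ and all samplers satisfying (A1–2) with $C$ and $1/(1-\kappa)$ bounded by polynomials in $1/\rho$.*

*Proof.* Part (i) follows from the two theorems. The modified (1) would give $\tau\le\log(2C)/(1-\kappa)$, contradicting (i). The modified (2) would contradict Theorem 3.1(ii), because $\sum_{l<q}\sqrt{V_lV_q}\,\kappa^{q-l}\le(1-\kappa)^{-1}\sum_lV_l$. ∎

There is also a consequence for particle filters. Theorem 3.1 of [7] bounds the Dobrushin coefficient of $t$ steps of the $N$-particle chain, for $N\ge2$, by $(1-\epsilon)^{\lfloor t/(c\log N)\rfloor}$. Here $c$ and $\epsilon$ depend only on the upper and lower bounds for the weights and the transition densities. The finite model of Section 4.1, with $\delta=1$, has weights in $[1,2]$ and transition probabilities in $[\rho,1]$. It satisfies (3) with $N\le1/\rho$ and $n-q\ge\Gamma$, so its Dobrushin coefficient between levels $q$ and $n$ is at least $1/2$. Hence $c/\epsilon$ cannot be polynomial in $1/\rho$.

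The results have three limitations.

- We do not determine the growth of $\rho\tau$ in $\Lambda$. A gap remains between the quasi-polynomial lower bound and the exponential upper bound.
- The example does not contradict the cost estimates of [1], which concern a fixed hierarchy with geometrically decaying $V_l$.
- The kernels of the example depend on the level and need not be reversible, and $\Lambda_0$ is far too large for simulation.

## 4. A Sampler that Stores a Bit

We first construct a particle system on a finite set of *types*, without requiring invariant kernels. Section 4.3 turns it into a sampler on $[0,1]$.

### 4.1. Set-Up

**Parameters.** Let $d=\binom{65}{33}$ and $\epsilon_0=1/\{200(d+2)\}$. Choose $a$ with $e^{2-a/10}\le\epsilon_0$, and then a power of two $K$ with $12a/K\le\epsilon_0$. These are absolute constants, and $K>100$. Set

$$
k=\lfloor\tfrac1{26}\log_2\Lambda\rfloor,\qquad B=2^k,\qquad\theta=B^{-4},\qquad T=B\lceil1/\delta\rceil,\qquad N=B^{21}T,
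$$

$$
w=1+\omega=2^{1/T},\qquad m=k^2,\qquad W=(d+1)m+1,\qquad\varepsilon=(W+1)\rho .
$$

From now on $k$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, uniformly in $\rho$ and $\delta$. We have

$$
\frac{\log2}T\le\omega\le\frac1T\le\delta,\qquad N\varepsilon\le\frac{2(W+1)B^{22}}\Lambda\le B^{-3}. \tag{5}
$$

In particular $N\le1/\rho$.

**Steps and blocks.** The types are $0,1,\dots,W$. Type $0$ is the *reservoir* and the others are *registers*. Each step uses weights with values in $\{1,w\}$ and a transition matrix

$$
\mathsf M(x,x')=(1-\varepsilon)P(x,x')+\rho, \tag{6}
$$

where $P$ is a stochastic matrix. All entries of $\mathsf M$ lie in $[\rho,1]$. We write $p_l$, or simply $p$, for the empirical distribution of the types at level $l$.

A *block favouring* a set $J$ consists of $T$ steps in which $P$ is the identity and the weight is $w$ on $J$ and $1$ elsewhere. Without sampling error and with $\mathsf M=P$, such a block doubles the odds of $J$.

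**Gates.** Let $I$ be a non-empty set of at most $d$ registers, and let $j\notin I$ be a register. The *gate* $I\to j$ has four stages.

1. Apply $4k$ blocks favouring $I$.
2. Apply one step with constant weights. Its matrix $P$ sends each of the types $0$ and $j$ to $j$ with probability $aT/N$, and to $0$ otherwise. It fixes all other types.
3. Apply $17k+\log_2K$ blocks favouring $\{j\}$. The number $r$ of steps in this stage satisfies $Tw^r=K\theta N$.
4. Apply $4k$ blocks favouring the complement of $I$.

Stage 2 counts as a block of length one.

Each register $x$ has a deterministic *scale* $s(x)$. It equals $\theta$, except that the scales of the inputs $I$ double after each block of stage 1, remain $1$ during stages 2 and 3, and halve after each block of stage 4. At the end of a block, the *content* of $x$ is

$$
y(x)=\frac{p(x)}{s(x)\,p(0)} .
$$

The target $j$ has no content from stage 2 until the end of stage 3. Its content at that moment is the *value* $v(j)$ written by the gate. The value is unchanged until $j$ is next a target. A register is *on* if its value is at least $K$, and *off* if its value is at most $1/B$. It may be neither.

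The *load* of the gate is $c=1+\sum_{i\in I}v(i)$. We shall see that stage 2 creates about $aT/c$ particles of type $j$, while order $T$ are needed to survive stage 3. This makes the gate a NOR gate.

**Rounds.** The registers are:

- the memory registers $1,\dots,m$;
- a scratch register $(i,A)$ for each $i\le m$ and each $33$-element set $A\subset\{1,\dots,65\}$;
- one further register $*$.

Attach to each $i\le m$ a list of $65$ memory registers, as in Lemma A.3. A *round* consists of the following $(d+2)m$ gates.

- First, for each $(i,A)$, apply the gate with target $(i,A)$ whose inputs are the entries of list $i$ at the positions in $A$.
- Then, for each $i$ in turn, apply the *writing gate* $\{(i,A)\}_A\to i$, followed by the *probe* $\{i\}\to*$.

A round has $O(k^3)$ blocks and rewrites every register.

**The model.** The initial law is uniform on the types $0$ and $1$. First come $BN$ steps with constant weights and $P$ the identity. Let $x$ be the frequency of type $1$ after these steps. The *stored bit* is $S=1$ if $x>1/2$, and $S=-1$ otherwise.

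Next comes a loading step, which also counts as a block of length one. Its weights are constant. Its matrix $P$ sends type $1$ to the law proportional to $\delta_0+K\theta\sum_{i\le m}\delta_i$, and sends all other types to $0$. We give the memory registers the initial value $K$ if $S=1$. All other initial values are $0$.

Finally come

$$
R=\big\lceil2^{k^2/(6\log_2k)}\big\rceil
$$

rounds, which end at level $L$. A register *shows* $S$ if it is on and $S=1$, or if it is off and $S=-1$.

### 4.2. Error Estimates

**Lemma 4.1.** *We have $\mathbb P(S=1)=1/2+o(1)$, and $\min(x,1-x)\le B^{-2}$ with probability $1-o(1)$.*

*Proof.* Let $x_l=p_l(1)$ during the first $BN$ steps. Given the past, $Nx_{l+1}$ is binomial with success probability within $\varepsilon$ of $x_l$. Thus

$$
\mathbb E[x_{l+1}(1-x_{l+1})]\le(1-1/N)\,\mathbb E[x_l(1-x_l)]+\varepsilon .
$$

By (5), $\mathbb E[x(1-x)]\le e^{-B}+B^{-3}$ and $|\mathbb Ex-1/2|\le B^{-2}$. Markov's inequality gives the second claim, and the first follows. ∎

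The sampling error at level $l$ is $p_l-\mathbb E[p_l\mid p_{l-1}]$. Call a block *regular* if all partial sums of its sampling errors, counted from its start, are at most $B^{-10}$ in modulus in every coordinate. Reveal the at most $NT$ particles of a block one at a time. The maximal Azuma–Hoeffding inequality gives

$$
\mathbb P(\text{a given block is irregular})\le2(W+1)e^{-B/2}. \tag{7}
$$

A *breakdown* occurs in a block if

- (a) the block is irregular, or
- (b) the block belongs to stage 2 or 3 and one of its steps produces more than $N/B$ particles of the target type, or
- (c) a value larger than $B$ is written at its end.

The event $\min(x,1-x)>B^{-2}$ counts as a breakdown before the loading step.

**Lemma 4.2.** *Consider a block with no earlier breakdown, in which neither (a) nor (b) occurs. At its end, every register that has a content satisfies $|y-v|\le1/B$. If the block ends stage 1 or stage 3 of a gate with load $c$, then*

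$$
p(0)=\frac{1+o(1)}c . \tag{8}
$$

*Proof.* Let $\bar p$ be the distribution obtained by running the block from its actual starting point, with $P$ in place of $\mathsf M$ and no sampling error. In a block favouring $J$, one reweighting changes $p(x)$ by

$$
\omega\,p(x)\,\frac{\mathbf 1_J(x)-p(J)}{1+\omega p(J)} .
$$

This vector is a $3/T$-Lipschitz function of $p$ in $\ell^1$. By regularity and the discrete Gronwall inequality, at the end of the block

$$
\|p-\bar p\|_1\le e^3(W+1)(B^{-10}+T\varepsilon)\le B^{-9}. \tag{9}
$$

The same bound is immediate for blocks of length one.

For the loading step, the content of a memory register under $\bar p$ is $Kx/\{1+(1-x)mK\theta\}$, and the other contents are zero. With (9), this gives $|y-v|=O(B^{-2})$.

We continue by induction over the blocks. At the start of a block all contents are at most $2B$, and a target without content has frequency at most $1/B$. The reservoir therefore has frequency at least $(1-1/B)/(1+2BW)\ge4B^{-2}$. At the end of the block, $\bar p(0)\ge2B^{-2}$ and so $p(0)\ge B^{-2}$.

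By the choice of scales, passing to $\bar p$ leaves the existing contents unchanged, except in stage 2. There the reservoir frequency is multiplied by $\{1+\theta y(j)\}(1-aT/N)$, which changes each remaining content by $O(B^{-2})$. Passing from $\bar p$ to $p$ changes a content by at most

$$
B^{-9}\,\frac{\theta^{-1}+3B}{p(0)}=O(B^{-3}).
$$

A value is kept for $O(k^3)$ blocks, so $|y-v|=O(k^3B^{-2})\le1/B$. This closes the induction.

At the end of stage 1 or stage 3 we have $p(j)\le1/B$ and

$$
\frac{1-p(j)}{p(0)}=1+\sum_{i\in I}y(i)+\theta\sum_{i\notin I\cup\{0,j\}}y(i)=c+O(1/B).
$$

This proves (8). ∎

Say that a gate *errs* if there is no breakdown up to the end of its stage 3, and either

- some input is on and the output is not off, or
- all inputs are off and the output is not on.

Let $\tilde v$ be the value written by the gate if Lemma 4.2 applies to the last block of its stage 3, and let $\tilde v=0$ otherwise. Let $\mathcal F$ denote the past at the end of its stage 1.

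**Lemma 4.3.** *There is an absolute constant $C_1$ such that, on the event of no breakdown up to the end of stage 1:*

*(i) $\mathbb P(\text{the gate errs}\mid\mathcal F)\le\epsilon_0$;*

*(ii) $\mathbb P(\text{(b) occurs in the gate}\mid\mathcal F)\le\exp\{6a-B^3/(4K)\}$;*

*(iii) $\mathbb E[\tilde v^{\,\nu}\mid\mathcal F]\le(C_1\nu)^\nu c^{\,\nu-1}$ for every integer $\nu\ge1$.*

*Proof.* Let $X_t$ be the number of particles of type $j$ after $t$ steps of stage 3. All other types have equal weight during this stage. So, given $\mathcal F$, $(X_t)$ is the Markov chain of Lemma A.2 with

$$
z=(1-\varepsilon)\,a\,p(0)\{1+\theta y(j)\}+\frac{N\rho}T=(1+o(1))\frac ac .
$$

Here $p$ and $y$ are taken at the end of stage 1, and we used (5), (8) and $1\le c\le1+dB$. In particular $B^{-2}\le z\le2a$, and (ii) follows from Lemma A.2(ii).

When Lemma 4.2 applies at the end of stage 3, we have $\tilde v=X_r/\{\theta Np(0)\}$ with $1\le1/p(0)\le2c$. Hence

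$$
K\frac{X_r}{Tw^r}\le\tilde v\le2cK\frac{X_r}{Tw^r}. \tag{10}
$$

Suppose some input is on, so that $z\le2a/K$. If $X_r<T$, then (10) gives $\tilde v\le2cB^{-17}\le1/B$. By Lemma A.2(iii), the gate errs with probability at most $12a/K$.

Suppose all inputs are off, so that $z\ge a/2$. If $X_r\ge Tw^r$, then (10) gives $\tilde v\ge K$. By Lemma A.2(iv), the gate errs with probability at most $e^{2-a/10}$. This proves (i).

Finally, $u^\nu\le\nu!\,(e^u-1)$ for $u\ge0$. By (10) and Lemma A.2(i),

$$
\mathbb E[\tilde v^{\,\nu}\mid\mathcal F]\le(8cK)^\nu\,\nu!\,(e^{3z}-1).
$$

Since $e^{3z}-1=O(1/c)$, this proves (iii). ∎

The exponent $\nu-1$ in (iii) is the key point. A large load permits a proportionally large output, but makes it proportionally unlikely. The $\nu$-th moment of an output therefore depends only on the $(\nu-1)$-th moments of the inputs, and the recursion stops after $\nu$ gates however deep the circuit is.

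**Proposition 4.1.** *Let $\Omega$ be the event that there is no breakdown, and that at most $m/32$ gates err in each round. Then $\mathbb P(\Omega)=1-o(1)$.*

*Proof.* Let $u_0=1$. For $\nu\ge1$, let $u_\nu$ be the maximum of $K^\nu$ and of $\mathbb E\tilde v^{\,\nu}$ over all gates. Before a breakdown, a load is a sum of at most $d+1$ terms, each of which is $1$, an initial value, or the variable $\tilde v$ of a fixed earlier gate. Lemma 4.3(iii) therefore gives $u_\nu\le(C_2\nu)^\nu u_{\nu-1}$ for an absolute constant $C_2\ge1$. It follows that

$$
u_\nu\le(C_2\nu)^{\nu^2}.
$$

Take $\nu=\lfloor k/(2\log_2k)\rfloor$. Then $C_2\nu\le k$, so $(C_2\nu)^\nu\le B^{1/2}$. For every gate, Markov's inequality gives

$$
\mathbb P(\tilde v>B)\le B^{-\nu/2}\le2^{-k^2/(5\log_2k)} .
$$

Next let $t=\lceil m/32\rceil$. By Lemma 4.3(i) and successive conditioning, the probability of at least $t$ errors in a given round is at most

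$$
\binom{(d+2)m}{t}\epsilon_0^t\le\{32e(d+2)\epsilon_0\}^t\le2^{-k^2/32}.
$$

Now sum over the possible locations of the first breakdown and over the rounds. With Lemma 4.1, (7) and Lemma 4.3(ii),

$$
\mathbb P(\Omega^c)\le o(1)+O(k^5R)\Big(e^{-B/2}+e^{-B^3/(4K)}+2^{-k^2/(5\log_2k)}+2^{-k^2/32}\Big)=o(1).\qquad∎
$$

Call a memory register $i$ *sound* in a round if at least $33$ entries of its list show $S$ at the start of the round, and none of the gates with targets $(i,A)$ or $i$ errs in that round.

**Proposition 4.2.** *On $\Omega$, at least $15m/16$ memory registers are sound in each round. For a sound register, the reservoir frequency at the end of stage 1 is as follows.*

| | writing gate | probe |
|---|---|---|
| $S=1$ | $1-o(1)$ | at most $1/K$ |
| $S=-1$ | at most $1/K$ | $1-o(1)$ |

*Proof.* Let $i$ be sound. If $S=1$, every set of $33$ positions in its list contains an entry that is on. So all the registers $(i,A)$ are off, and $i$ is written on. If $S=-1$, some set of $33$ positions contains only entries that are off. So some $(i,A)$ is on, and $i$ is written off. In both cases $i$ shows $S$ afterwards, and the table follows from (8).

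Initially all memory registers show $S$. Suppose that at most $m/16$ fail to do so at the start of a round. By Lemma A.3, at most $m/32$ lists have fewer than $33$ entries showing $S$. Errors affect at most $m/32$ further registers. So at least $15m/16$ are sound, and the claim follows by induction on the round. ∎

### 4.3. Verification of Assumptions

Let $\pi_l$ be the exact flow of the finite model, started from its initial law. Write $\mathsf G_l$ and $\mathsf M_l$ for its weights and matrices. The change in the reservoir frequency caused by reweighting at level $l$ is

$$
\Delta_l(p)=\frac{p(0)\mathsf G_l(0)}{p(\mathsf G_l)}-p(0).
$$

Recall that $g=\mathbf 1_{[0,1/2]}$.

**Proposition 4.3.** *Let $\beta_0=0,\beta_1,\dots,\beta_L$ be real numbers such that, for all $l\le L$,*

$$
|\beta_l|\le\tfrac15,\qquad\Big|\sum_{t<l}\beta_t\Delta_t(\pi_t)\Big|\le\tfrac3{10}. \tag{11}
$$

*There are a sampler on $[0,1]$ satisfying (A1–2) and maps $\chi_l:[0,1]\to\{0,\dots,W\}$, with $G_l=\mathsf G_l\circ\chi_l$ for $l<L$, such that the images of the particles under the $\chi_l$ form the finite particle system above. Moreover,*

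$$
\mathbb E[\widehat Y\mid\text{all types}]=\tfrac12+\sum_{l<L}\beta_l\Delta_l(p_l). \tag{12}
$$

*Proof.* Put

$$
b_l=\tfrac12+\sum_{t<l}\beta_t\Delta_t(\pi_t),\qquad\alpha_l(x)=b_l+\beta_l\{\mathbf 1_{\{0\}}(x)-\pi_l(0)\}.
$$

Then $\pi_l(\alpha_l)=b_l$, and $0\le\alpha_l\le1$ by (11).

Start with $\gamma_0=1$. Suppose that $\eta_l$ has a positive density and that $\eta_l(g)=b_l$. Cutting each half of $[0,1]$ into intervals, choose $\chi_l$ so that

$$
\eta_l(\chi_l=x)=\pi_l(x),\qquad\eta_l(\chi_l=x,\ g=1)=\pi_l(x)\alpha_l(x).
$$

Set $\gamma_{l+1}=\gamma_l\cdot(\mathsf G_l\circ\chi_l)$. Then $\eta_{l+1}(g)=\pi_l(\mathsf G_l\alpha_l)/\pi_l(\mathsf G_l)=b_{l+1}$, so the construction continues. Define

$$
M_{l+1}(u,\cdot)=\sum_{x}\mathsf M_{l+1}(\chi_l(u),x)\ \eta_{l+1}(\,\cdot\mid\chi_{l+1}=x).
$$

Under $\eta_{l+1}$, the map $\chi_l$ has law proportional to $\mathsf G_l\pi_l$, and $\mathsf M_{l+1}$ sends this law to $\pi_{l+1}$. Hence $\eta_{l+1}M_{l+1}=\eta_{l+1}$. Assumption (A1) follows from (5), and (A2) follows from (6). Beyond level $L$, use unit weights and exact sampling.

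The law of a particle at level $l+1$ depends on the past only through the types. So the types evolve as the finite system. Given all types, a particle of type $x$ at level $l$ has law $\eta_l(\cdot\mid\chi_l=x)$, under which $g$ has mean $\alpha_l(x)$. Since the weights are functions of the types, (12) follows. ∎

### 4.4. Proof of Theorem 3.1

By Proposition 4.2 and averaging, for each round $t\le R$ there is a deterministic memory register $i_t$ with

$$
\mathbb P(\Omega,\ i_t\text{ is not sound in round }t)\le\tfrac1{16}. \tag{13}
$$

Let $J_t$ and $J_t'$ be the sets of steps in stage 1 of its writing gate and of its probe in that round. Put

$$
f_t=\sum_{l\in J_t}\Delta_l(\pi_l),\qquad f_t'=\sum_{l\in J_t'}\Delta_l(\pi_l).
$$

Every summand is negative, because stage 1 disfavours the reservoir. Each sum equals the total change of $\pi_l(0)$ over the stage, up to $O(kT\varepsilon)$. So $f_t,f_t'\in[-1-o(1),0)$.

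Choose $\lambda_t,\lambda_t'>0$ with $\lambda_t+\lambda_t'=1/5$ and $\lambda_tf_t=\lambda_t'f_t'$. Set $\beta_l=\lambda_t$ on $J_t$, $\beta_l=-\lambda_t'$ on $J_t'$, and $\beta_l=0$ elsewhere. The sum in (11) returns to zero after each round and never exceeds $1/5+o(1)$ in modulus. Take the sampler given by Proposition 4.3.

*Part (i).* Let $\xi_t=2p(0)-1$ at the level $l$ reached at the end of $J_t$. Then $\xi_t=\eta_l^N(\varphi_t)$ with $\varphi_t=2\cdot\mathbf 1_{\{\chi_l=0\}}-1$. By Propositions 4.1 and 4.2 and (13),

$$
\mathbb E|\xi_t-S|\le\tfrac2{16}+\tfrac2K+o(1)\le\tfrac16 .
$$

Thus $\mathbb E[\xi_1\xi_R]\ge2/3$. By Lemma 4.1, $|\mathbb E\xi_t|\le1/6+o(1)$. Hence $\operatorname{Cov}(\xi_1,\xi_R)\ge1/2$. The two levels are at least $(R-2)T\ge R/\delta$ apart.

*Part (ii).* Work on $\Omega$. By regularity, $\sum_{l\in J_t}\Delta_l(p_l)$ equals the total change of $p(0)$ over the stage, up to $O(k)(B^{-10}+T\varepsilon)=o(1)$. By Lemma 4.2, $p(0)=1-o(1)$ at the start of a gate. The same statements hold for $J_t'$.

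By Proposition 4.2, round $t$ therefore contributes to (12) the amount

$$
\frac{\lambda_t'-\lambda_t}2+\frac S{10},
$$

with an error of at most $\frac15\{1/K+o(1)\}$ if $i_t$ is sound, and at most $\frac15\{1+o(1)\}$ otherwise. Let $\bar Y$ be the conditional mean in (12). By (13), there is a deterministic $y_0$ with

$$
\mathbb E\big[|\bar Y-y_0-RS/10|\,\mathbf 1_\Omega\big]\le\frac R5\Big(\frac1{16}+\frac1K+o(1)\Big)\le\frac R{60}.
$$

Each of the events $\Omega\cap\{S=\pm1\}$ has probability $1/2+o(1)$. Consequently

$$
\mathbb E|\bar Y-\mathbb E\bar Y|\ge(1-o(1))\frac R{10}-\frac R{60}\ge\frac R{15},
$$

and $\operatorname{Var}(\widehat Y)\ge\operatorname{Var}(\bar Y)\ge R^2/225$.

On the other hand, $V_l\le\omega^2\le T^{-2}$, and only $O(k^3TR)$ steps have non-constant weights. Since $T\ge B$, this gives $1+\sum_lV_l\le R$. The ratio of $\operatorname{Var}(\widehat Y)$ to $(1+\sum_lV_l)/N$ is therefore at least $RN/225\ge R/\delta$.

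Finally, $R/\delta=\rho^{-1}R/\Lambda$. By the definitions of $k$ and $R$, this is at least $\Gamma$ for a suitable absolute $c_0>0$ and all large $\Lambda$. Both parts follow. ∎

## Appendix A. Technical Results

The first lemma is a form of Moran's exponential comparison for the Wright–Fisher chain [8]. The function $F_\omega$ is defined as in (4).

**Lemma A.1.** *For every $\omega>0$ and $x\in[0,1]$,*

$$
1-F_\omega(x)(1-e^{-2\omega})\ge e^{-2\omega x}.
$$

*Proof.* The endpoints give equality, so let $0<x<1$. We must show that $F_\omega(x)\le F^*$, where $F^*=(1-e^{-2\omega x})/(1-e^{-2\omega})$. For $u\ge0$ we have $e^u-1\ge u(1+u/2)$ and $1-e^{-u}\le u/(1+u/2)$. Hence

$$
\frac{F^*}{1-F^*}=\frac{e^{2\omega x}-1}{1-e^{-2\omega(1-x)}}\ge\frac x{1-x}(1+\omega x)\{1+\omega(1-x)\}\ge\frac{(1+\omega)x}{1-x}=\frac{F_\omega(x)}{1-F_\omega(x)}.\qquad∎
$$

**Lemma A.2.** *Take the parameters of Section 4.1, with $k$ large, and let $B^{-2}\le z\le2a$. Let $(X_t)_{t\le r}$ be the Markov chain with $X_0\sim\operatorname{Bin}(N,zT/N)$ and*

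$$
X_{t+1}\mid X_t\sim\operatorname{Bin}\big(N,\ (1-\varepsilon)F_\omega(X_t/N)+\rho\big).
$$

*Then:*

*(i) $\mathbb E\exp\{X_r/(4Tw^r)\}\le e^{3z}$;*

*(ii) $\mathbb P(\max_tX_t>N/B)\le\exp\{3z-B^3/(4K)\}$;*

*(iii) $\mathbb P(X_r\ge T)\le6z$;*

*(iv) $\mathbb P(X_r<Tw^r,\ \max_tX_t\le N/B)\le e^{2-z/5}$.*

*Proof.* By (5), $rN\varepsilon/T=O(kB^{-3})\le z$. We also use that a binomial variable $X$ satisfies $\mathbb Ee^{\lambda X}\le\exp\{(e^\lambda-1)\mathbb EX\}$ for all real $\lambda$.

*(i) and (ii).* Put $\lambda_t=\omega/(2w^t-1)$, so that $1/\lambda_{t+1}-1=w/\lambda_t$. From $e^\lambda-1\le\lambda/(1-\lambda)$ we get $w(e^{\lambda_{t+1}}-1)\le\lambda_t$. The conditional mean of $X_{t+1}$ is at most $wX_t+N\rho$. Therefore

$$
\exp\Big\{\lambda_tX_t-N\rho\sum_{s<t}\lambda_s\Big\}
$$

is a supermartingale. Its initial mean is at most $e^{2z}$, and $N\rho\sum_{s<r}\lambda_s\le z$. For all $t\le r$,

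$$
\lambda_t\ge\frac1{4Tw^r}=\frac{B^4}{4KN}.
$$

This gives (i), and the maximal inequality for non-negative supermartingales gives (ii).

*(iii).* By Lemma A.1, $\rho\le\varepsilon$ and convexity,

$$
\mathbb E[e^{-2\omega X_{t+1}}\mid X_t]\ge\big\{(1-\varepsilon)e^{-2\omega X_t/N}+\varepsilon e^{-2\omega}\big\}^N\ge e^{-2\omega(X_t+N\varepsilon)}.
$$

Iterating and applying Jensen's inequality to $X_0$, we obtain $\mathbb Ee^{-2\omega X_r}\ge e^{-2\omega(zT+rN\varepsilon)}\ge e^{-4z}$. On $\{X_r\ge T\}$ we have $1-e^{-2\omega X_r}\ge3/4$. So $\mathbb P(X_r\ge T)\le16z/3$.

*(iv).* Put $b=(1-\varepsilon)w/(1+\omega/B)$. If $X_t\le N/B$, the conditional mean of $X_{t+1}$ is at least $bX_t$. Since $b/w\ge1-2/(TB)$ and $r=O(kT)$,

$$
\frac{0.6}T\le b-1\le\frac1T,\qquad b^r\ge\frac{w^r}2 .
$$

Now put $\lambda_t=(b-1)/(b^t+1)$, so that $1/\lambda_{t+1}+1=b/\lambda_t$. From $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ we get $b(1-e^{-\lambda_{t+1}})\ge\lambda_t$ and $1-e^{-\lambda_0}\ge1/(5T)$. Successive conditioning gives

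$$
\mathbb E\big[e^{-\lambda_rX_r}\,\mathbf 1\{\max_tX_t\le N/B\}\big]\le\mathbb Ee^{-\lambda_0X_0}\le e^{-z/5}.
$$

Since $\lambda_rTw^r\le2$, Markov's inequality proves (iv). ∎

The last lemma gives a compressor in the sense of Pippenger [10].

**Lemma A.3.** *For every $m$ there are $m$ lists, each with $65$ entries from $\{1,\dots,m\}$ and with repetitions allowed, such that the following holds. For every set $D$ with $|D|\le m/16$, at most $m/32$ of the lists have $33$ or more entries in $D$.*

*Proof.* Choose all entries independently and uniformly. For fixed $D$, a given list has at least $33$ entries in $D$ with probability at most $2^{65}16^{-33}=2^{-67}$. There are at most $4^m$ ways to choose $D$ and a family of more than $m/32$ lists. So the property fails with probability at most $4^m2^{-67m/32}<1$. ∎

## References

[1] A. Beskos, A. Jasra, K. Law, R. Tempone and Y. Zhou. Multilevel sequential Monte Carlo samplers. *Stochastic Process. Appl.* 127 (2017). arXiv:1503.07259.

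[2] B. Cloez and M.-N. Thai. Quantitative results for the Fleming–Viot particle system and quasi-stationary distributions in discrete space. *Stochastic Process. Appl.* 126 (2016).

[3] P. Del Moral. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications.* Springer, 2004.

[4] P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68 (2006).

[5] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56 (2008).

[6] L. Journel and P. Monmarché. Convergence of a particle approximation for the quasi-stationary distribution of a diffusion process: uniform estimates in a compact soft case. arXiv:1910.05060.

[7] J. Karjalainen, A. Lee, S. S. Singh and M. Vihola. On the forgetting of particle filters. arXiv:2309.08517.

[8] P. A. P. Moran. The survival of a mutant gene under selection II. *J. Austral. Math. Soc.* 1 (1960).

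[9] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.

[10] N. Pippenger. On networks of noisy gates. In *Proc. 26th IEEE Symposium on Foundations of Computer Science*, 1985.

[11] M. G. Taylor. Reliable information storage in memories designed from unreliable components. *Bell System Tech. J.* 47 (1968).
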